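# Composite Rerandomization Is Optimal up to the Sharp Factor πe/6

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much precision is lost when rerandomization into many treatment groups is replaced by recursive two-group rerandomization. The composite strategy of Li and Kang forms $L=2^s$ groups along a binary tree and accepts each split with probability $p$. It needs $(L-1)/p$ draws on average, whereas direct rerandomization with the same overall acceptance probability needs $p^{-(L-1)}$. We prove that its mean squared kernel discrepancy is at most $\pi e/6\approx1.423$ times that of any design with this acceptance probability, up to an additive error that vanishes as the group size grows. The bound is uniform over normalized kernels, covariates and the number of groups, and the constant cannot be lowered. With a suitably randomized kernel, the composite strategy matches any competing design within the same factor for all bounded outcome functions at once. The proofs rest on a sharp inequality between truncation and exponential tilting of Gaussian quadratic forms.

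## 1 Introduction

A factorial experiment with a few factors already has many treatment groups, and the covariates should be balanced across all of them. Rerandomization, formalized by Morgan and Rubin (2012), draws assignments until a balance criterion is met. With many groups, a given level of balance requires an exponentially small acceptance probability, so a direct search soon becomes infeasible.

Branson et al. (2016) introduced rerandomization for factorial experiments, and Li et al. (2020) developed its asymptotic theory. Han and Deng (2026) derived optimal criteria for a fixed number of factors, given the importance of the effects and covariates. For two groups, Wang and Li (2022) allowed the acceptance probability to vanish, and Schindl and Branson (2024) compared general quadratic criteria. Zhou et al. (2018) showed that rerandomizing in batches can improve balance at the same expected number of draws. Kallus (2018) studied kernel criteria and minimax mixtures of assignments.

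Li and Kang (2019) proposed a kernel discrepancy criterion for any number $L$ of groups. For $L=2^s$ they also proposed a composite strategy, which halves the test units recursively and rerandomizes each split separately. They used the triangle inequality to show that small discrepancies at the splits give a small overall discrepancy. That bound does not compare the tree with the direct search it replaces. The tree never revises an earlier split, and it cannot trade imbalance between splits. How much can these restrictions cost?

In this paper, we show that the answer is a factor of $\pi e/6$. The comparison is with every design of the same acceptance probability, whatever its criterion or computational cost. It assumes no model for the covariates and no relation between the group size and the number of groups. To our knowledge, no constant-factor comparison was previously available.

The constant is familiar in information theory. It is the limiting ratio of the second moments of a cube and a ball of equal volume, known as the ultimate shaping gain (Forney and Wei, 1989), and it also appears in high-resolution quantization (Gish and Pierce, 1968). That classical calculation explains our extremal example, which has one covariate and a very small threshold. The main work here is to prove that no other kernel or threshold is worse.

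## 2 Preliminary: Discrepancy and the Difference-in-means Estimator

Consider $N=nL$ test units with fixed covariates $z_1,\dots,z_N$, where $L=2^s\ge2$. A *design* $\mu$ is a distribution on the assignments that put $n$ units in each group. The uniform design $U$ is complete randomization. We measure how restrictive a design is by its relative entropy
$$\mathcal I(\mu)=\sum_X\mu(X)\log\frac{\mu(X)}{U(X)}.$$
A rerandomization with acceptance probability $P$ has $\mu\le U/P$, and hence $\mathcal I(\mu)\le\log(1/P)$.

Let $K$ be a positive semidefinite kernel. We call it *normalized* if $K(z_i,z_i)\le1$ for all $i$, which can always be arranged by scaling. Choose vectors $\psi_i\in\mathbb R^N$ with $\psi_i^\top\psi_j=K(z_i,z_j)$. For a set $S$ of units, let $F_S$ be its empirical covariate distribution, and put
$$\bar\psi_S=\frac1{|S|}\sum_{i\in S}\psi_i,\qquad \Sigma_S=\frac1{|S|}\sum_{i\in S}(\psi_i-\bar\psi_S)(\psi_i-\bar\psi_S)^\top .$$
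We use the subscript $q$ for treatment group $q$ and omit the subscript for the set of all units. The kernel discrepancy is $D(F_S,F_{S'};K)=\|\bar\psi_S-\bar\psi_{S'}\|$. We evaluate a design by the scaled mean of the criterion of Li and Kang (2019),
$$\Delta(\mu;K)=\frac{n}{L-1}\,\mathbb E_\mu\sum_{q=1}^LD^2(F_q,F;K).$$
Their *direct* rerandomization accepts the assignments with the smallest values of this sum. It therefore minimizes $\Delta$ at a given acceptance probability.

**Assumption 1.** The response of unit $i$ under treatment $q$ is $Y_i(q)=\alpha_q+f(z_i)+\epsilon_i$. The errors are independent, have mean zero and variance $\sigma^2$, and are independent of the assignment.

Let $\mathrm{MSE}(\mu;f)$ be the mean squared error of the difference-in-means estimator of $\alpha_q-\alpha_{q'}$, averaged over all pairs $q<q'$. Put $K_f(z,z')=f(z)f(z')$. The identity $\sum_{q<q'}(x_q-x_{q'})^2=L\sum_q(x_q-\bar x)^2$ gives
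$$\mathrm{MSE}(\mu;f)=\frac2n\left[\Delta(\mu;K_f)+\sigma^2\right].\tag{1}$$
If $f$ lies in the unit ball of the reproducing kernel Hilbert space of $K$, then $\Delta(\mu;K_f)\le\Delta(\mu;K)$.

Permuting the group labels uniformly at random makes each estimator unbiased, with variance (1). This leaves $\Delta$ unchanged and does not increase $\mathcal I$, so we do not mention it again.

## 3 Composite Rerandomization

Identify the groups with the leaves of a binary tree of depth $s$. Every assignment, however it was generated, determines a set $S_v$ of units at each of the $L-1$ internal nodes $v$. It also determines a split of $S_v$ into halves $S_v^+$ and $S_v^-$. Define
$$T_v=\frac{|S_v|}{4}D^2(F_{S_v^+},F_{S_v^-};K).$$

The *composite design* $\tau_{K,p}$ works from the root downwards. At node $v$ it draws uniform equal splits of $S_v$ until $T_v$ falls in the lowest fraction $p$ of its distribution given $S_v$. Ties at the threshold are resolved by a coin, so the acceptance probability is exactly $p$.

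Equivalently, $\tau_{K,p}$ is complete randomization conditioned on passing all $L-1$ tests. Its overall acceptance probability is $p^{L-1}$, but it uses only $(L-1)/p$ draws on average.

The following analysis-of-variance identity connects the local and global criteria. All proofs are given in the Supplementary Material.

**Proposition 1.** *For every assignment, $n\sum_{q=1}^LD^2(F_q,F;K)=\sum_vT_v$.*

For example, suppose that $L=4$ and all three splits have squared discrepancy at most $a$. The overall criterion is then at most $2a$, while the triangle-inequality bound of Li and Kang (2019) gives $4.5a$.

## 4 Two Gaussian Benchmarks

For an integrable random variable $X$ with quantile function $a_X$, define its lower-tail mean
$$m_p(X)=\frac1p\int_0^pa_X(u)\,du,\qquad 0<p<1.$$
Let $\xi$ be a standard normal vector and $Q=\xi^\top\Sigma\xi$. Define
$$\Lambda(t;\Sigma)=-\log\mathbb Ee^{-tQ}=\tfrac12\log\det(I+2t\Sigma),\qquad g_p(Q)=\sup_{t>0}\frac{\Lambda(t;\Sigma)-\log(1/p)}{t}.$$
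Thus $m_p(Q)$ is the smallest mean of $Q$ obtainable by conditioning on an event of probability $p$. The number $g_p(Q)$ is the smallest mean obtainable by a change of measure with relative entropy at most $\log(1/p)$. It is attained by an exponential tilt.

Throughout, $C$ denotes an absolute constant whose value may change, and
$$\varepsilon=\frac{\log^2(e/p)}{n^{1/4}}.$$

**Theorem 1.** *The following hold for all $n$, all $L=2^s$, all covariates, every normalized kernel $K$ and every $p\in(0,1)$.*

*(a) We have $|\Delta(\tau_{K,p};K)-m_p(Q)|\le C\varepsilon$. Moreover, $\Delta(\tau_{K',p};K)\ge m_p(Q)-C\varepsilon$ for every kernel $K'$.*

*(b) Every design with $\mathcal I(\mu)\le(L-1)\log(1/p)$ satisfies $\Delta(\mu;K)\ge g_p(Q)-C\varepsilon$.*

Neither the benchmarks nor the errors depend on $L$. In particular, imbalance does not accumulate with the depth of the tree. Part (b) covers acceptance probabilities as small as $p^{L-1}$, which an ordinary central limit theorem cannot handle when $L$ grows.

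It remains to compare the two benchmarks.

**Theorem 2.** *For every positive semidefinite matrix $\Sigma$ and every $p\in(0,1)$,*
$$g_p(Q)\le m_p(Q)\le\frac{\pi e}{6}\,g_p(Q).$$

The proof uses two properties of the distribution function $H$ of $Q$. The first is that $\log H(e^\theta)$ is concave in $\theta$, a special case of the (B)-theorem of Cordero-Erausquin et al. (2004). The second is that $H(1/x)^{-2}$ is convex in $x$. We obtain it by sharpening a variance inequality of Mukerjee and Ong (2015). Together they reduce an arbitrary spectrum to two explicit one-parameter families.

Theorem 1 also supports using the same percentile at all nodes. With node-specific probabilities $p_v$, its proof gives $\Delta=(L-1)^{-1}\sum_vm_{p_v}(Q)+O(\varepsilon)$, where $\varepsilon$ is computed at $\min_vp_v$. The first property of $H$ makes $m_{e^{-b}}(Q)=\int_0^1a_Q(e^{-b}u)\,du$ convex in $b$. Hence equal probabilities minimize the leading term for a given value of $\prod_vp_v$.

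## 5 Composite versus Direct Rerandomization

Combining Theorems 1 and 2 gives our main result.

**Theorem 3.** *In the setting of Theorem 1, let $\mu$ be any design with $\mathcal I(\mu)\le(L-1)\log(1/p)$. In particular, $\mu$ may be any rerandomization with acceptance probability at least $p^{L-1}$. Then*
$$\Delta(\tau_{K,p};K)\le\frac{\pi e}{6}\,\Delta(\mu;K)+C\varepsilon .$$

A competitor might use a different criterion and do better for particular outcome functions. The next theorem shows that composite designs can match it for all outcome functions simultaneously.

**Theorem 4.** *Let $\mathcal I(\mu)\le(L-1)\log(1/p)$. There is a distribution on finitely many kernels with the following property. If $\tau$ draws $K$ from this distribution and then runs $\tau_{K,p}$, then for every function $f$,*
$$\Delta(\tau;K_f)\le\frac{\pi e}{6}\,\Delta(\mu;K_f)+C\varepsilon\max_if(z_i)^2 .$$
*Under Assumption 1, it follows that $\mathrm{MSE}(\tau;f)\le\frac{\pi e}6\mathrm{MSE}(\mu;f)$ whenever $C\varepsilon\max_if(z_i)^2\le(\frac{\pi e}{6}-1)\sigma^2$.*

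The distribution of the kernel depends on $\mu$, $p$ and the covariates, but not on $f$. Theorem 4 is an existence statement, and we do not give an efficient way to find this distribution.

Neither theorem holds with a smaller constant.

**Theorem 5.** *Let a single covariate equal $1$ on half of the units and $-1$ on the others, and let $K(z,z')=zz'$. Let $\mu$ be direct rerandomization with acceptance probability $p^{L-1}$, with ties resolved by a coin. Then*
$$\lim_{L\to\infty}\ \lim_{p\to0}\ \lim_{n\to\infty}\ \frac{\inf_{K'}\Delta(\tau_{K',p};K)}{\Delta(\mu;K)}=\frac{\pi e}{6}.$$

## 6 Numerical Example

**Example 1.** Li and Kang (2019) illustrate their strategy with $L=32$ and $p=0.05$. The tree then needs 620 draws on average. Direct rerandomization with the same acceptance probability needs $20^{31}\approx2\times10^{40}$. A direct search that averages only 620 draws is covered by Theorem 1(b) with $p'=620^{-1/31}$.

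Table 1 evaluates the benchmarks for the linear kernel and $d$ uncorrelated covariates of equal variance. Here $m_p(Q)/\operatorname{tr}\Sigma=m_p(\chi^2_d)/d$. The ratio $g_p(Q)/\operatorname{tr}\Sigma$ is the root $x<1$ of $\frac d2(x-1-\log x)=\log(1/p)$.

*Table 1: Large-$n$ mean squared discrepancy relative to complete randomization.*

| $d$ | Composite design | Lower bound at equal acceptance probability | Ratio | Lower bound for a direct search with equal draws |
|---|---|---|---|---|
| 1 | 0.00131 | 0.000921 | 1.42 | 0.342 |
| 2 | 0.0254 | 0.0187 | 1.36 | 0.486 |
| 9 | 0.286 | 0.240 | 1.19 | 0.726 |

The tree comes close to the infeasible search and is far better than the search with equal draws. These are limiting values. We have not optimized $C$, and the error bounds are not numerically informative for small groups.

## 7 Conclusion

For large groups, recursive two-group rerandomization loses at most a factor of $\pi e/6$ against every design of equal acceptance probability. This holds for any kernel and any depth of the tree. The worst case already occurs with one covariate and the linear kernel.

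We have not determined the best constant for a fixed $L\ge4$, or treated splits into more than two parts. Groups of bounded size would need a different analysis, because the Gaussian benchmarks no longer describe the last splits.

## References

Branson, Z., Dasgupta, T. and Rubin, D. B. (2016). Improving covariate balance in $2^K$ factorial designs via rerandomization with an application to a New York City Department of Education high school study. *Ann. Appl. Stat.* 10, 1958–1976.

Cordero-Erausquin, D., Fradelizi, M. and Maurey, B. (2004). The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. *J. Funct. Anal.* 214, 410–427.

Erdős, P. and Rényi, A. (1959). On the central limit theorem for samples from a finite population. *Publ. Math. Inst. Hungar. Acad. Sci.* 4, 49–61.

Forney, G. D. and Wei, L.-F. (1989). Multidimensional constellations, Part I. *IEEE J. Sel. Areas Commun.* 7, 877–892.

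Gish, H. and Pierce, J. N. (1968). Asymptotically efficient quantizing. *IEEE Trans. Inform. Theory* 14, 676–683.

Han, T. and Deng, K. (2026). Data-adaptive rerandomization for $2^K$ factorial designs. arXiv:2609.02078.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Kallus, N. (2018). Optimal a priori balance in the design of controlled experiments. *J. R. Stat. Soc. B* 80, 85–112.

Li, X. and Ding, P. (2017). General forms of finite population central limit theorems with applications to causal inference. *J. Amer. Statist. Assoc.* 112, 1759–1769.

Li, X., Ding, P. and Rubin, D. B. (2020). Rerandomization in $2^K$ factorial experiments. *Ann. Statist.* 48, 43–63.

Li, Y. and Kang, L. (2019). Kernel discrepancy-based rerandomization for controlled experiments. arXiv:1901.08984.

Morgan, K. L. and Rubin, D. B. (2012). Rerandomization to improve covariate balance in experiments. *Ann. Statist.* 40, 1263–1282.

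Mossel, E., O'Donnell, R. and Oleszkiewicz, K. (2010). Noise stability of functions with low influences: invariance and optimality. *Ann. of Math.* 171, 295–341.

Mukerjee, R. and Ong, S. H. (2015). Variance and covariance inequalities for truncated joint normal distribution via monotone likelihood ratio and log-concavity. *J. Multivariate Anal.* 139, 1–6.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22, 1679–1706.

Rockafellar, R. T. and Uryasev, S. (2002). Conditional value-at-risk for general loss distributions. *J. Banking Finance* 26, 1443–1471.

Schindl, K. and Branson, Z. (2024). A unified framework for rerandomization using quadratic forms. arXiv:2403.12815.

Wang, Y. and Li, X. (2022). Rerandomization with diminishing covariate imbalance and diverging number of covariates. *Ann. Statist.* 50, 3439–3465.

Zhou, Q., Ernst, P. A., Morgan, K. L., Rubin, D. B. and Zhang, A. (2018). Sequential rerandomization. *Biometrika* 105, 745–752.

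# Supplementary Material

## S1. Proofs and Derivations

Write $c=\pi e/6$, $b=\log(1/p)$ and $r=2+b$, and let $\|\cdot\|_k$ denote the $L^k$ norm. We use four standard facts.

**(F1) Gibbs inequality.** For probability measures $\nu$ and $\nu_0$,
$$\mathbb E_\nu\Phi\le \mathrm{KL}(\nu\|\nu_0)+\log\mathbb E_{\nu_0}e^\Phi.$$

**(F2) Lower-tail means** (see Rockafellar and Uryasev, 2002). We have
$$m_p(X)=\min\{\mathbb E[wX]:0\le w\le1/p,\ \mathbb Ew=1\}=\max_a\{a-\mathbb E(a-X)_+/p\}.$$
For any such $w$, Hölder's inequality gives $\mathbb E[w|Y|]\le p^{-1/r}\|Y\|_r\le e\|Y\|_r$. Consequently, $|m_p(X)-m_p(X')|\le e\|X-X'\|_r$.

**(F3) Gaussian hypercontractivity** (Janson, 1997, Chapter 5). On symmetric matrices define the Euclidean norm
$$\|A\|_\circ^2=\mathbb E(\xi^\top A\xi)^2=(\operatorname{tr}A)^2+2\|A\|_F^2.$$
Then $\|\xi^\top A\xi\|_r\le r\|A\|_\circ$.

**(F4) Martingale concentration** (Pinelis, 1994, Theorem 3.5). Suppose a Hilbert-space martingale starts at zero and has increments bounded in norm by constants $c_j$. Its norm exceeds $x$ with probability at most $2\exp\{-x^2/(2\sum_jc_j^2)\}$.

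### Proof of Proposition 1

The vector $\bar\psi_{S_v}$ is the midpoint of $\bar\psi_{S_v^+}$ and $\bar\psi_{S_v^-}$. Hence
$$\sum_\pm|S_v^\pm|\,\|\bar\psi_{S_v^\pm}-\bar\psi\|^2-|S_v|\,\|\bar\psi_{S_v}-\bar\psi\|^2=T_v.$$
The sum over internal nodes telescopes. ∎

### Lemma S1 and Proof

**Lemma S1.** *Let $S$ have even size $M$, with $\|\psi_i\|\le1$. Let $(\eta_i)_{i\in S}$ be uniform on the sign vectors with sum zero, and put $T=M^{-1}\|\sum_i\eta_i\psi_i\|^2$. Then*

1. *$\mathbb Ee^{T/8}\le\sqrt2$;*
2. *$\log\mathbb Ee^{-tT}\le-\Lambda(t;\Sigma_S)+C/M$ for $0<t\le M^{1/4}$;*
3. *$|m_p(T)-m_p(\xi^\top\Sigma_S\xi)|\le Cr^2M^{-1/4}$.*

Under $U$, this $T$ has the law of $T_v$ given $S_v=S$.

*Proof.* Order $S$ by a uniform random permutation $\varpi$. For $j\le M/2$ put
$$\omega_j=M^{-1/2}(\psi_{\varpi(2j-1)}-\psi_{\varpi(2j)}),\qquad \widehat\Sigma=\sum_j\omega_j\omega_j^\top,\qquad G_{jk}=\omega_j^\top\omega_k.$$
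We may take $T=\|\sum_j\zeta_j\omega_j\|^2$ with independent uniform signs $\zeta_j$. Note that $|G_{jk}|\le4/M$ and $\operatorname{tr}\widehat\Sigma\le2$.

*Part 1.* Write $e^{T/8}=\mathbb E_\xi\exp(\frac12\sum_j\zeta_j\xi^\top\omega_j)$ and use $\cosh y\le e^{y^2/2}$. Given $\varpi$, the expectation is at most
$$\mathbb E_\xi e^{\xi^\top\widehat\Sigma\xi/8}=\det(I-\widehat\Sigma/4)^{-1/2}\le(1-\operatorname{tr}\widehat\Sigma/4)^{-1/2}\le\sqrt2.$$

*Part 2.* Put $\theta_i=(2t/M)^{1/2}\xi^\top(\psi_i-\bar\psi_S)$. Then
$$\sum_i\theta_i=0,\qquad \tfrac12\sum_i\theta_i^2=t\,\xi^\top\Sigma_S\xi,\qquad \operatorname{var}\theta_i\le8t/M,$$
and $e^{-tT}=\mathbb E_\xi\exp(\mathrm i\sum_i\eta_i\theta_i)$. Fourier inversion of the constraint $\sum_i\eta_i=0$, as in Erdős and Rényi (1959), gives
$$\mathbb E_\eta\exp\Big(\mathrm i\sum_i\eta_i\theta_i\Big)=\frac{\int_{-\pi/2}^{\pi/2}\prod_i\cos(\theta_i+y)\,dy}{\int_{-\pi/2}^{\pi/2}\cos^My\,dy}.$$
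By Wallis' inequality, the denominator is at least $\sqrt{2\pi/(M+1)}$.

The bound $|\cos y|\le e^{-y^2/2}$ holds for $|y|\le\pi/2$. It extends to $|y|\le\pi/2+0.1$, since on the added range its left side is at most $0.1$ and its right side exceeds $0.2$. If $\max_i|\theta_i|\le0.1$, the numerator therefore has modulus at most $\sqrt{2\pi/M}\exp(-\frac12\sum_i\theta_i^2)$. Otherwise we bound the characteristic function by one. A Gaussian tail bound now yields
$$\mathbb Ee^{-tT}\le\sqrt{1+1/M}\;e^{-\Lambda(t;\Sigma_S)}+2Me^{-M/(1600t)}.$$
Since $\Lambda(t;\Sigma_S)\le t\le M^{1/4}$, the last term is at most $(C/M)e^{-\Lambda(t;\Sigma_S)}$.

*Part 3.* Both lower-tail means lie in $[0,2]$, so we may assume that $M$ exceeds a large absolute constant. We use Lindeberg replacement for multilinear forms, as in Mossel et al. (2010), with a smoothing that avoids a loss of $1/p$.

Let $\delta=rM^{-1/4}$, let $W$ be an independent standard logistic variable, and put
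$$h(y)=\mathbb E(y-\delta W)_+=\delta\log(1+e^{y/\delta}).$$
Differentiation gives
$$0<h'<1,\qquad |h^{(4)}|\le\delta^{-3}h',\qquad h'(y+z)\le e^{|z|/\delta}h'(y).$$
By (F2),
$$\widetilde m(X):=m_p(X+\delta W)=\max_a\{a-\mathbb Eh(a-X)/p\},\qquad|\widetilde m(X)-m_p(X)|\le Cr\delta .$$

In $T=\operatorname{tr}G+\sum_{j\ne k}G_{jk}\zeta_j\zeta_k$, replace the signs one at a time by independent standard normal variables. Call the final variable $T'$. Two consecutive variables in this process, taken in either order, have the form $X=A+B\zeta$ and $X'=A+B\zeta'$. Here $\zeta$ and $\zeta'$ are independent of $(A,B)$ and have the same first three moments.

Given $\varpi$, the variable $B$ is sub-Gaussian with variance proxy at most $32/M$. Thus $Y=|B|(|\zeta|+|\zeta'|)$ satisfies $\|Y\|_k\le CkM^{-1/2}$ for all $k\ge1$. In particular, $\mathbb Ee^{2rY/\delta}=\mathbb Ee^{2M^{1/4}Y}\le2$ for large $M$.

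Let $a$ attain the maximum defining $\widetilde m(X)$. The first-order condition shows that $w=h'(a-X)/p$ has mean one, and $0\le w\le1/p$. Expand $h$ to third order at $a-A$. Both remainders are evaluated within distance $Y$ of $a-X$, so
$$\widetilde m(X)-\widetilde m(X')\le\frac{\mathbb Eh(a-X')-\mathbb Eh(a-X)}p\le\delta^{-3}\,\mathbb E[wY^4e^{Y/\delta}].$$
By (F2) and the Cauchy–Schwarz inequality, this is at most
$$e\,\delta^{-3}\|Y\|_{8r}^4\,\|e^{Y/\delta}\|_{2r}\le CrM^{-5/4}.$$
Summing over the $M/2$ replacements and removing the smoothing gives $|m_p(T)-m_p(T')|\le Cr^2M^{-1/4}$.

Next, the full Gaussian form $\xi^\top G\xi$ differs from $T'$ by $\sum_jG_{jj}(\xi_j^2-1)$. This is a sum of independent centered subexponential variables, and Bernstein's inequality bounds its $L^r$ norm by $CrM^{-1/2}$. Given $\varpi$, the form $\xi^\top G\xi$ has the law of $\xi^\top\widehat\Sigma\xi$, because the two matrices have the same nonzero eigenvalues.

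Finally, $\mathbb E\widehat\Sigma=\frac M{M-1}\Sigma_S$, and a transposition in $\varpi$ changes $\widehat\Sigma$ by at most $C/M$ in $\|\cdot\|_\circ$. The martingale that reveals $\varpi$ one entry at a time therefore has increments at most $C/M$. By (F4) and (F3),
$$\|\xi^\top(\widehat\Sigma-\Sigma_S)\xi\|_r\le Cr^{3/2}M^{-1/2}.$$
Two more applications of (F2) finish the proof. ∎

### Proof of Theorem 1

Reveal the splits from the root downwards. Under $U$, each split is uniform given the earlier ones. If $\Phi_v$ is a function of the split at $v$, the product of the variables $e^{\Phi_v}/\mathbb E_U[e^{\Phi_v}\mid S_v]$ thus has mean one under $U$. By (F1),
$$\sum_v\mathbb E_\mu\Phi_v\le\mathcal I(\mu)+\sum_v\mathbb E_\mu\log\mathbb E_U[e^{\Phi_v}\mid S_v].\tag{S1}$$

*Step 1: the nodes resemble the population.* Suppose $\mathcal I(\mu)\le(L-1)b$. Take $\Phi_v=T_v/8$ in (S1). Proposition 1 and Lemma S1(1) give $\Delta(\mu;K)\le8r$.

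This argument applies to any Euclidean vectors $\chi_i$ of norm at most one. So the average of $\mathbb E_\mu\|\bar\chi_q-\bar\chi\|^2$ over the leaves is at most $8r/n$. By Jensen's inequality, the same bound holds for the average over the nodes at any given depth, and hence over all internal nodes.

Apply this to $\chi_i=\psi_i$, and to $\chi_i=\psi_i\psi_i^\top/\sqrt3$ with the norm $\|\cdot\|_\circ$. For $\|x\|,\|y\|\le1$ we have $\|xx^\top-yy^\top\|_\circ\le2\sqrt3\|x-y\|$. It follows that
$$\frac1{L-1}\sum_v\mathbb E_\mu\|\Sigma_{S_v}-\Sigma\|_\circ\le C\sqrt{r/n}.\tag{S2}$$

*Step 2: part (a).* Under $\tau_{K',p}$, each split has conditional density at most $1/p$ relative to a uniform split. Thus (S2) applies. By (F2), the conditional mean of $T_v$ is at least its lower-tail mean under a uniform split, with equality when $K'=K$.

Since $|S_v|\ge2n$, Lemma S1(3), (F2) and (F3) show that this lower-tail mean differs from $m_p(Q)$ by at most
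$$Cr^2n^{-1/4}+er\|\Sigma_{S_v}-\Sigma\|_\circ.$$
Average over the nodes, and use Proposition 1 and (S2).

*Step 3: part (b).* Let $A$ be positive semidefinite with $\operatorname{tr}A\le1$. The derivative of $\Lambda(t;\cdot)$ at $A$ in direction $E$ is $t\{\operatorname{tr}E-\operatorname{tr}(PE)\}$, where $P=2tA(I+2tA)^{-1}$. Since $\|P\|_F^2\le\operatorname{tr}P\le2t$, we obtain
$$|\Lambda(t;\Sigma_{S_v})-\Lambda(t;\Sigma)|\le t\sqrt{1+t}\,\|\Sigma_{S_v}-\Sigma\|_\circ .$$

Put $\varphi(t)=\{\Lambda(t;\Sigma)-b\}/t$, $t_0=n^{-1/2}$ and $t_1=n^{1/4}$. For $t\in[t_0,t_1]$, take $\Phi_v=-tT_v$ in (S1). Lemma S1(2) and (S2) give
$$\Delta(\mu;K)\ge\varphi(t)-C\sqrt{(1+t)r/n}-\frac C{nt}\ge\varphi(t)-C\varepsilon .$$
The ratio $\Lambda(t;\Sigma)/t$ is nonincreasing and lies between $\operatorname{tr}\Sigma-t$ and $\operatorname{tr}\Sigma$. Hence $\varphi(t)\le\varphi(t_0)+t_0$ for $t<t_0$, and $\varphi(t)\le\varphi(t_1)+b/t_1$ for $t>t_1$. Taking the supremum over $t>0$ proves (b). ∎

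### Lemma S2 and Proof

**Lemma S2.** *Let $Q=\sum_{k=1}^d\lambda_k\xi_k^2$ with $d\ge1$ and all $\lambda_k>0$, and let $a$ be its quantile function. Then $\log a(u)$ is a convex function of $\log u$, and $1/a(u)$ is a concave function of $u^{-2}$.*

*Proof.* The distribution function $H$ of $Q$ is log-concave (Mukerjee and Ong, 2015, Theorem 1). Therefore
$$H(y)H(y-x-x')\le H(y-x)H(y-x')\qquad\text{for }x,x'\ge0.$$
Let $\mathbb E_y$ denote expectation given $Q\le y$, and put $\nu_k=\mathbb E_y\xi_k^2$.

Multiplying the $\chi_1^2$ density by $x$ gives the $\chi^2_3$ density. Multiplying it by $x^2$ gives three times the $\chi_5^2$ density. So, with independent $\chi_2^2$ variables $W$ and $W'$,
$$\nu_k=\frac{\mathbb EH(y-\lambda_kW)}{H(y)}\le1,$$
$$\mathbb E_y[\xi_j^2\xi_k^2]=(1+2\delta_{jk})\frac{\mathbb EH(y-\lambda_jW-\lambda_kW')}{H(y)}\le(1+2\delta_{jk})\nu_j\nu_k.$$
Hence $\operatorname{var}_y\|\xi\|^2\le2\sum_k\nu_k^2$. (Mukerjee and Ong proved the case $j\ne k$ and the weaker diagonal bound $\operatorname{var}_y\xi_k^2\le2\nu_k$.)

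Let $\ell(\theta)=\log H(e^\theta)$. A change of variables gives
$$H(e^\theta)=(2\pi)^{-d/2}e^{d\theta/2}\int_{\sum_k\lambda_kx_k^2\le1}\exp(-e^\theta\|x\|^2/2)\,dx.$$
Differentiating, with $y=e^\theta$, we find
$$\ell'=\frac12\sum_k(1-\nu_k),\qquad \ell''=\frac14\operatorname{var}_y\|\xi\|^2-\frac12\sum_k\nu_k\le-\frac12\sum_k\nu_k(1-\nu_k).$$
Thus $\ell''\le0$. The inverse of an increasing concave function is convex, which proves the first claim.

Since $\sum_k(1-\nu_k)^2\le(2\ell')^2$, we also have $\ell''\le2\ell'^2-\ell'$. The increasing function $\Psi(x)=H(1/x)^{-2}$ satisfies, at $x=e^{-\theta}$,
$$x^2\Psi''(x)=2\Psi(x)(2\ell'^2-\ell'-\ell'')\ge0.$$
Its inverse is therefore concave, which is the second claim. ∎

### Lemma S3 and Proof

**Lemma S3.** *Let $w$ be a probability density on $(0,1)$ with $\int w\log w\le\log(1/p)$. Then*
$$\frac1p\int_0^p\tilde a(u)\,du\le c\int_0^1\tilde a(u)w(u)\,du$$
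*in each of the following cases: (i) $\tilde a(u)=u^{1/\alpha}$ with $\alpha\ge1/2$; (ii) $\tilde a(u)=u^2/(u_*^2-u^2)$ with $u_*\ge1$.*

*Proof.* Put $y=\int\tilde aw$, which we may assume is finite. By (F1),
$$\log p\le ty+\log\int_0^1e^{-t\tilde a(u)}\,du\qquad\text{for all }t>0.\tag{S3}$$

*Case (i).* The integral is at most $\Gamma(1+\alpha)t^{-\alpha}$. Taking $t=\alpha/y$ gives
$$\frac1p\int_0^p\tilde a=\frac{\alpha\,p^{1/\alpha}}{1+\alpha}\le\frac{e\,\Gamma(1+\alpha)^{1/\alpha}}{1+\alpha}\,y.$$
The function $\log\Gamma(1+\alpha)-\alpha\log(1+\alpha)$ vanishes at zero. It is concave, because its second derivative is
$$\sum_{j\ge1}(\alpha+j)^{-2}-(1+\alpha)^{-1}-(1+\alpha)^{-2}<0.$$
Its ratio to $\alpha$ is therefore decreasing, and so is the coefficient of $y$ above. At $\alpha=1/2$ that coefficient equals $\pi e/6$.

*Case (ii).* Rescaling $u$ by $u_*$ replaces $p$ by $p/u_*$ and increases $\int w\log w$ by $\log u_*$. So it suffices to treat $u_*=1$ for all $p\in(0,1)$. Put
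$$\kappa=\frac{\pi e}4=2.134\ldots,\qquad x=p^2,\qquad\rho=\frac{1-x}{x},\qquad A=\frac1p\int_0^p\tilde a=\sum_{k\ge1}\frac{x^k}{2k+1}.$$
Define two functions of $\rho\in(0,\infty)$:
$$Z(\rho)=\int_0^1e^{-\kappa\rho\tilde a(u)}\,du=\int_0^\infty\frac{e^{-\kappa\rho z^2}}{(1+z^2)^{3/2}}\,dz,\qquad V(\rho)=\sqrt x\,e^{-3\rho A/2}.$$
We claim that $Z\le V$. Given the claim, (S3) with $t=\kappa\rho$ gives $A\le\frac23\kappa y=cy$, as required.

As $\rho\to0$, both functions tend to one. As $\rho\to\infty$, both are asymptotic to $(e\rho)^{-1/2}$. Thus $V/Z\to1$ at both ends. It is enough to show that $(V/Z)'$ changes sign at most once, and only from positive to negative.

Let
$$\mathcal D=\frac{d^2}{d\rho^2}-\kappa\frac d{d\rho}-\frac\kappa{2\rho}.$$
Integration by parts gives $\mathcal DZ=0$. For $V$, we have
$$\rho A=\frac13-\sum_{k\ge1}\frac{2x^k}{(2k+1)(2k+3)},\qquad \frac d{d\rho}=-x^2\frac d{dx}.$$
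Therefore
$$-\frac{V'}V=\sum_{k\ge1}\beta_kx^k,\qquad\beta_1=\frac12,\qquad\beta_k=\frac{3(k-1)}{4k^2-1}\quad(k\ge2).$$
It follows that $\mathcal DV/V=\sum_{k\ge2}\gamma_kx^k$, where $\gamma_2=\frac34-\frac3{10}\kappa>0$ and
$$\gamma_k=k\beta_{k-1}+\sum_{i=2}^{k-2}\beta_i\beta_{k-i}-\kappa\Big(\frac12-\beta_k\Big)\qquad(k\ge3).$$

We show that $\gamma_k<0$ for every $k\ge3$. The values $\beta_2,\dots,\beta_7$ are $\frac15,\frac6{35},\frac17,\frac4{33},\frac{15}{143},\frac6{65}$. For $k=3,\dots,7$, the ratio
$$\frac{k\beta_{k-1}+\sum_{i=2}^{k-2}\beta_i\beta_{k-i}}{\frac12-\beta_k}$$
is below $1.83$, $2.04$, $2.07$, $2.06$ and $2.05$, respectively. All of these are smaller than $\kappa$.

For $k\ge8$, use $\beta_j\le3/\{4(j+1)\}$, which holds for $j\ge2$. This gives $k\beta_{k-1}\le\frac34$, $\beta_k\le\frac1{12}$ and
$$\sum_{i=2}^{k-2}\beta_i\beta_{k-i}\le\frac{9}{8(k+2)}\sum_{j=3}^{k-1}\frac1j\le\frac18.$$
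For the last step, note that $\sum_{j=3}^{k-1}1/j-(k+2)/9$ has increments $1/k-1/9$. It is thus largest at $k=9$, where it equals $\frac{341}{280}-\frac{11}9<0$. Hence $\gamma_k\le\frac78-\frac5{12}\kappa<0$, since $\kappa>2.1$.

So $\sum_k\gamma_kx^{k-2}$ is strictly decreasing in $x$ and positive near zero. Put $J=e^{-\kappa\rho}(V'Z-VZ')$. Its derivative $J'=e^{-\kappa\rho}Z\,\mathcal DV$ is negative on some interval $(0,\rho_0)$, possibly empty, and positive on $(\rho_0,\infty)$.

Since $J\to0$ at infinity, $J$ is negative on $(\rho_0,\infty)$. It is also decreasing on $(0,\rho_0)$. Therefore $(V/Z)'=e^{\kappa\rho}J/Z^2$ has the required sign pattern, and $V\ge Z$. ∎

### Proof of Theorem 2

The case $\Sigma=0$ is trivial. Otherwise let $a$ be the quantile function of $Q$, and write $\Lambda(t)=\Lambda(t;\Sigma)$. Applying (F1) to the density $p^{-1}\mathbb 1_{(0,p]}$ and $\Phi=-ta$ gives $g_p(Q)\le m_p(Q)$.

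For the upper bound, consider the density $w(u)=e^{\Lambda(t)-ta(u)}$ on $(0,1)$. In terms of the eigenvalues $\lambda_k$ of $\Sigma$,
$$\int w\log w=\frac12\sum_k\left\{\log(1+2t\lambda_k)-\frac{2t\lambda_k}{1+2t\lambda_k}\right\}.$$
This runs continuously from $0$ to $\infty$, so we can choose $t$ to make it equal to $b$. Then $\int aw=\{\Lambda(t)-b\}/t\le g_p(Q)$. It suffices to prove
$$\int_0^1a\,\phi\ge0,\qquad\text{where }\phi=cw-p^{-1}\mathbb 1_{(0,p]}.$$

The density $w$ is continuous and strictly decreasing. Also $w(0+)>1/p$, since otherwise $\int w\log w<b$. If $cw(p)\ge1/p$, then $\phi\ge0$ and we are done. Otherwise there is $u_1\in(0,p)$ such that $\phi\le0$ on $[u_1,p]$ and $\phi\ge0$ elsewhere.

We will find a positive multiple $\tilde a$ of a function in Lemma S3 such that $a\le\tilde a$ on $[u_1,p]$ and $a\ge\tilde a$ elsewhere. Then $(a-\tilde a)\phi\ge0$ everywhere, so $\int a\phi\ge\int\tilde a\phi\ge0$.

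Define $\alpha>0$ by $a(p)/a(u_1)=(p/u_1)^{1/\alpha}$. If $\alpha\ge1/2$, take $\tilde a(u)=a(p)(u/p)^{1/\alpha}$. The required inequalities follow from the first claim of Lemma S2.

If $\alpha<1/2$, let $l(u)=A_1u^{-2}-A_0$ agree with $1/a(u)$ at $u_1$ and $p$. We have $A_1>0$ because $a$ is increasing. We have $A_0>0$ because $u_1^2/a(u_1)>p^2/a(p)$. By the second claim of Lemma S2, $1/a\ge l$ on $[u_1,p]$ and $1/a\le l$ elsewhere. In particular, the decreasing function $l$ is positive on $(0,1)$, so $u_*^2=A_1/A_0\ge1$. Then
$$\tilde a(u)=\frac1{l(u)}=\frac{u^2}{A_0(u_*^2-u^2)}$$
has the required properties. ∎

### Proofs of Theorems 3 and 4

Theorems 1 and 2 give
$$\Delta(\tau_{K,p};K)\le m_p(Q)+C\varepsilon\le c\,g_p(Q)+C\varepsilon\le c\,\Delta(\mu;K)+C\varepsilon,$$
which is Theorem 3.

For Theorem 4, let $\mathcal K$ be the compact convex set of normalized kernels on the observed covariate values. The design $\tau_{K,p}$ depends on $K$ only through the ranking, with ties, of the splits of each set of units. There are thus finitely many such designs. Let $\mathcal T$ be their convex hull.

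The function $\Delta(\tau;K)-c\Delta(\mu;K)$ is affine in each of $\tau$ and $K$. By the minimax theorem and Theorem 3,
$$\min_{\tau\in\mathcal T}\max_{K\in\mathcal K}\{\Delta(\tau;K)-c\Delta(\mu;K)\}=\max_{K\in\mathcal K}\min_{\tau\in\mathcal T}\{\Delta(\tau;K)-c\Delta(\mu;K)\}\le C\varepsilon.$$
Take a minimizing $\tau$. For any $f$ that is not zero on all units, the kernel $K_f/\max_if(z_i)^2$ belongs to $\mathcal K$. This proves the first assertion, and the second follows from (1). ∎

### Proof of Theorem 5

Here $Q\sim\chi_1^2$. By Theorem 1(a), the numerator tends to $m_p(\chi_1^2)$ as $n\to\infty$.

Put $k=L-1$. Under $U$, the finite-population central limit theorem (Li and Ding, 2017) shows that $(\sqrt n\,\bar z_q)_{q\le L}$ converges in distribution to $N(0,I-\mathbf 1\mathbf 1^\top/L)$. Hence $n\sum_qD^2(F_q,F;K)$ converges in distribution to $\chi^2_k$. The quantile functions converge boundedly on $(0,p^k)$, so the denominator tends to $m_{p^k}(\chi_k^2)/k$.

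As $y\to0$, we have $\Pr(\chi_k^2\le y)\sim(y/2)^{k/2}/\Gamma(1+k/2)$. Therefore, as $p\to0$,
$$\frac{m_{p^k}(\chi_k^2)}k\sim\frac{2\,\Gamma(1+k/2)^{2/k}}{k+2}\,p^2.$$
The coefficient of $p^2$ equals $\pi/6$ at $k=1$. By Stirling's formula it tends to $1/e$ as $k\to\infty$. The ratio of these two values is $\pi e/6$. ∎
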